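# Interrupting Options Can Need Exponentially Many Rounds of Model Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Option interruption improves a set of skills by ending a skill wherever another one is worth more. Mankowitz et al. (2014) alternate this step with exact planning and ask how fast the resulting model iteration converges. We show that it can need $2^{\Omega(N)}$ rounds on a deterministic problem with $N$ states, two options, and a discount factor exponentially close to one. The cause is that every round discards the interruptions that are not currently useful. Suppose instead that an interruption is kept for $K$ rounds after it was last useful. On deterministic two-option problems, the unregularized rule then has worst case $2^{\Theta(N/K)}$ rounds, up to factors polynomial in the input length. The lower bound persists under sufficiently small regularization. For the original rule with a constant regularizer given as input, deciding whether the limiting value reaches a threshold is PSPACE-complete. Throughout, the given options are Markov and can be started in every state.

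## 1. Introduction

An option is a policy together with a rule for when to stop following it (Sutton et al., 1999). A planner can change course only where the running option stops, so badly placed stopping points make even the best plan poor. Sutton et al. (1999) repair this by interrupting an option wherever switching has a higher value than continuing. Mankowitz et al. (2014) repeat the repair and call the process *model iteration*. Their algorithm TRIOVI solves the current model exactly, recomputes all interruptions from the original options, and starts over. They leave its convergence rate open.

In their transit picture, options are bus lines and interruptions are added stops. In each round a city computes the best routes, builds a stop wherever a passenger would gain by changing lines, and removes added stops where nobody gains. Values never decrease, and only linearly many stops are possible. One might therefore expect few rounds. We show that the city can be made to count in binary.

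This paper makes three contributions.

1. **A lower bound (Theorem 1).** Model iteration can need $2^{\Omega(N)}$ rounds on deterministic problems with $N$ states and two options, when the discount factor is part of the input. If a stop is kept for $K$ rounds after it was last useful, the bound is $2^{\Omega(N/K)}$. It holds with zero or sufficiently small regularization. The geometric regularizer of Mankowitz et al. (2014), with any fixed parameter below one, still allows $2^{\Omega(\sqrt N)}$ rounds.
2. **A matching upper bound (Theorem 2).** Without regularization, $2^{O(mN/K)}$ rounds suffice on every deterministic problem with $m$ options, up to a factor polynomial in the input length. For two options, memory of order $N/\log N$ is thus necessary and sufficient for a polynomial bound.
3. **Hardness of the limit (Theorem 3).** With a constant regularizer given as input, it is PSPACE-complete to decide whether the value that TRIOVI returns reaches a threshold.

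The closest earlier results concern Howard's policy iteration. Building on Friedmann (2009), Fearnley (2010) proved an exponential lower bound using stochastic transitions, and Hollanders et al. (2012) extended it to discounting. Zhong & Ye (2026) recently proved one for deterministic problems.

These bounds do not cover model iteration. Without regularization, its next model contains both the current policy and a greedy improvement of it, and the planner finds the best combination of their actions. In the construction of Zhong & Ye, two consecutive policies already contain all edges of the counter's final cycle. Friedmann (2011) defeats a rule that combines improving switches optimally, but does so in two-player games. Our instances have neither an opponent nor chance moves.

We borrow several ideas. Storing a counter in the value of a cycle and copying it between cycles comes from Zhong & Ye (2026). Our delay chains descend from Friedmann's deceleration lanes. Obtaining PSPACE-hardness by making an improvement algorithm iterate a circuit follows Adler et al. (2014) and Fearnley & Savani (2015). The upper bound separates progress on paths from progress on cycles, as in Post & Ye (2015), and hits long paths with a random set, as in Ullman & Yannakakis (1991).

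## 2. Background

An *instance* has a set $S$ of $N$ states and $m$ Markov options, each of which can be started in every state. One step of option $j$ from $s$ earns $r(s,j)\in[0,1]$ and moves according to $P(\cdot\mid s,j)$. On arrival in $s$, option $j$ terminates with probability $\beta_0(s,j)$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. All data are rational, and $|I|$ denotes their total bit length. An instance is *deterministic* if each $P(\cdot\mid s,j)$ is a point mass and $\beta_0$ takes values in $\{0,1\}$.

A *stop* $(s,j,\sigma)$ forces option $j$ to terminate when it reaches $s$ after $\sigma$ steps. Given a set $X$ of stops, let $Q_X(s,j)$ be the optimal value of starting option $j$ in $s$. Put
$$V_X(s)=\max_j Q_X(s,j),\qquad \Delta_X(s,j)=V_X(s)-Q_X(s,j).$$
We call $\Delta_X$ the *gain*.

When membership in $X$ does not depend on $\sigma$, we treat stops as pairs $(s,j)$ and write $\beta_X=\max(\beta_0,\mathbb I_X)$. The value $U_X(s,j)$ of arriving in $s$ while running $j$ is then the fixed point of the monotone $\gamma$-contraction
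$$(\mathcal T_XU)(s,j)=\beta_X(s,j)\max_k q_U(s,k)+(1-\beta_X(s,j))\,q_U(s,j),$$
where $q_U(s,k)=r(s,k)+\gamma\sum_{s'}P(s'\mid s,k)U(s',k)$. Moreover $Q_X=q_{U_X}$. We write $\mathcal T_*,U^*,V^*$ when every pair is a stop. No choice of termination rules achieves more than $V^*$.

## 3. The Algorithm: Model Iteration with Memory

Algorithm 1 takes a nonincreasing regularizer $\rho:\mathbb N\to[0,\infty)$ and a memory $K\ge1$. A subscript $t$ abbreviates $X_t$.

**Algorithm 1.** Set $X_0=\emptyset$. In round $t=0,1,2,\dots$:

1. Plan exactly with the stops $X_t$, obtaining $\Delta_t$.
2. *Endorse* $(s,j,\sigma)$ if $\Delta_t(s,j)>\rho(\sigma)$, or if it belongs to $X_t$ and $\Delta_t(s,j)>0$.
3. Let $X_{t+1}$ be the set of stops endorsed in at least one of the last $K$ rounds, including this one.

For $K=1$ this is TRIOVI, given by equations (11) and (12) of Mankowitz et al. (2014). If also $\rho=0$, it is their unregularized rule with exact planning. We first record the standard guarantees. Part (ii) is the usual argument for column generation.

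**Lemma 1.** *Let $\rho$ be constant.*

*(i) $U_{t+1}\ge U_t$. If $\rho=0$, then $U_{t+1}\ge\mathcal T_*U_t\ge U_t$, and hence $\|U^*-U_t\|_\infty\le\gamma^tH$.*

*(ii) If $K\ge mN$, then $U_t$ is constant from round $mN$ on. It equals $U^*$ if $\rho=0$.*

*Proof.* For every set $X$ of pairs,
$$\mathcal T_XU_t=U_t+(\beta_X-\beta_{X_t})\Delta_t. \tag{1}$$
A discarded stop has zero gain. Thus $\mathcal T_{X_{t+1}}U_t\ge U_t$, and iterating the operator gives $U_{t+1}\ge\mathcal T_{X_{t+1}}U_t$. If $\rho=0$, then $X_{t+1}$ contains all pairs of positive gain, so $\mathcal T_{X_{t+1}}U_t=\mathcal T_*U_t$. This proves (i).

For (ii), nothing is discarded in forming $X_1,\dots,X_{mN}$. Some round $t\le mN$ therefore endorses no pair outside $X_t$. By (1), $U_{t+1}=U_t$, and the next round again endorses nothing new. If $\rho=0$, part (i) shows that $U_t$ is the fixed point of $\mathcal T_*$. □

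So linearly many rounds suffice when stops are never discarded. The next two sections determine the price of discarding them.

## 4. The Transit Network Framework

### 4.1. Networks

Fix an integer $\tau\ge1$. The case $\tau=1$ suffices for everything except the geometric regularizer.

**Definition 1.** *A network is a directed graph with two kinds of nodes. A junction has one or two outgoing edges. A gate has a through edge and a turn edge. Each gate is preceded by a private approach, which is a path of $\tau$ one-edge junctions that can be entered only at its first node. Each edge $e$ has an integer cost $c(e)\ge0$ and an integer bonus $f(e)\ge0$. Both are zero on edges leaving approach nodes. With $\varepsilon=1-\gamma$, the raw reward of $e$ is $\varepsilon f(e)-c(e)$.*

An edge "to a gate" always means an edge to the first node of its approach.

Given a set $X$ of *open* gates, form $G_X$ by deleting the turn edges of all other gates, which are *closed*. Let $W_X(v)$ be the largest discounted raw return of a walk from $v$ in $G_X$. An edge $e$ with head $v$, deleted or not, has value $\varepsilon f(e)-c(e)+\gamma W_X(v)$. The *advantage* $\eta_X(g)$ of a gate is the value of its turn edge minus that of its through edge.

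**Lemma 2.** *Suppose all raw rewards lie in $[1-M,1]$. There is a deterministic two-option instance on the nodes of the network with the following property. In any round of Algorithm 1, call $g$ open if $(g,1,\tau)\in X_t$. Then*
$$\Delta_t(g,1)=\max\{0,\eta_t(g)\}/M.$$
*At junctions outside the approaches, $V_t=W_t/M+(1-1/M)H$.*

*Proof.* Replace each raw reward $x$ by $(x+M-1)/M\in[0,1]$. Option 1 takes the through edge of a gate and the first edge of a junction. Option 2 takes the turn edge or the second edge. At a one-edge junction, option 2 stays in place and earns 0. Option 2 terminates everywhere. Option 1 terminates everywhere except at gates and at approach nodes after the first.

At a one-edge junction $v$ we have $Q_t(v,2)=\gamma V_t(v)$. Values are nonnegative, so $V_t(v)=Q_t(v,1)$. Hence staying is never needed, and no stop for option 1 is ever endorsed at $v$.

Option 1 therefore starts afresh on entering an approach and reaches the gate after exactly $\tau$ steps. It must take the through edge if the gate is closed. The planner may choose either edge if the gate is open. Planning thus amounts to choosing a walk in $G_{X_t}$, and the formulas follow from the change of reward scale. □

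When $\varepsilon$ is small, a bonus matters only if it is collected forever. Call a simple cycle *free* if all its costs are zero, and call its mean bonus its *level*. Define the *coarse value*
$$\Phi_X(v)=\max\{\operatorname{level}(C)-\operatorname{cost}(p)\},$$
where $C$ ranges over the free cycles of $G_X$ and $p$ over paths from $v$ to $C$. An edge $e$ with head $v$ has coarse value $\Phi_X(v)-c(e)$. The *coarse advantage* of a gate is the coarse value of its turn edge minus that of its through edge.

**Lemma 3.** *Let the network have $N$ nodes, let $B\ge1$ bound all costs and bonuses, and let*
$$\varepsilon\le 1/(100N^2B). \tag{2}$$
*Consider any subgraph in which every node keeps an outgoing edge. If $v$ can reach a free cycle, then its value and coarse value differ by at most $0.1$. The same holds for any edge with head $v$.*

*Proof.* Both maxima are attained by a simple path $e_0,\dots,e_{a-1}$ followed by a simple cycle $e'_0,\dots,e'_{b-1}$, with $a+b\le N$. The return of such a walk is
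$$\sum_{i<a}\gamma^i\big(\varepsilon f(e_i)-c(e_i)\big)+\sum_{i<b}\theta_i\big(f(e'_i)-c(e'_i)/\varepsilon\big),\qquad \theta_i=\frac{\gamma^{a+i}}{\sum_{j<b}\gamma^j}.$$
Since $1-\varepsilon N\le\gamma^i\le1$ for $i\le N$, we have $|b\theta_i-1|\le2\varepsilon N$.

If the cycle is free, the return differs from level minus cost by at most
$$\varepsilon NB+\varepsilon N^2B+2\varepsilon NB\le0.04.$$
In particular, it exceeds $-NB-1$. If the cycle is not free, the return is at most $3B-1/(2N\varepsilon)\le-47NB$, so the walk is not optimal. This proves the claim for $v$, with error $0.04$. For an edge, the further error is at most $\varepsilon B+\varepsilon|\Phi(v)|\le0.02$. □

Suppose that $\rho(\tau)\le1/(2M)$ and that every node can reach a free cycle. Lemmas 2 and 3 then give two rules that we use repeatedly:

- A gate of coarse advantage at least $1$ is endorsed.
- A gate with $\eta\le0$ is not endorsed. This includes every gate of coarse advantage at most $-1$.

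Also, a closed gate that is not endorsed stays closed.

### 4.2. The Three Rings

**Definition 2.** *A program consists of maps $F_0,F_1,F_2:\{0,1\}^n\to\{0,1\}^n$ and nonnegative integer weight vectors $w^0,w^1,w^2$. Each map has an acyclic circuit of binary ORs over its inputs and the constants $0,1$. Its $i$th output is $A_i^+\wedge\neg A_i^-$ for two wires $A_i^\pm$ of that circuit. The program's words and scores are*
$$b^{-1}=b^0=0,\qquad b^{q+1}=F_{q\bmod3}(b^q)\quad(q\ge0),$$
$$\omega_0=1,\qquad \omega_q=w^{q\bmod3}\cdot b^q\quad(q\ge1).$$
*The program climbs to $E$ if $\omega_0<\omega_1<\dots<\omega_E$.*

We build three rings, indexed by $a$ modulo 3, that take turns holding the best cycle. Set
$$\ell_i=(4K+1)(n+1+i)\quad(1\le i\le n+1),\qquad M=2\ell_1.$$
Thus $\ell_{i+1}=\ell_i+4K+1$ and $\ell_{n+1}\le M-1$.

Ring $a$ has the following nodes, where $1\le i\le n$. Unlisted costs and bonuses are zero.

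| Node | Outgoing edges |
|---|---|
| junction $u_i$ | to $y_{i,0}$ |
| gate $y_{i,k}$, $0\le k<2K$ | through to $d_i$ at cost $2k$; turn to $p_{i,k}$ |
| junction $p_{i,k}$ | to $y_{i,k+1}$, or to $u_{i+1}$ if $k=2K-1$; link to $A_i^+$ at cost $\ell_i+2k+1$ |
| junction $d_i$ | a path to $u_{i+1}$; link to $A_i^-$ at cost $\ell_i$ |
| junction $u_{n+1}$ | to $z_1$ |
| gate $z_k$, $1\le k\le K$ | through to $x_k$; turn to $z_{k+1}$, or to $u_1$ if $k=K$ |
| junction $x_k$, $k<K$ | a path of $\tau+1$ edges to $x_{k+1}$ |
| junction $x_K$ | links at cost $\ell_{n+1}$ to the nodes $u_1$ of the other two rings |

We call $u_1$ the *root*, the part between $u_i$ and $u_{i+1}$ *cell $i$*, and $z_1,\dots,z_K$ the *barrier*.

**Circuits.** The circuit of $F_a$ is attached to ring $a$. Input $i$ is $y_{i,1}$, and the constant 1 is the root. The constant 0 is a junction with an edge of cost 2 to the root. An OR is a junction with an edge to each argument. The wires $A_i^\pm$ in the table belong to $F_{a-1}$, so each ring reads the preceding one.

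**Bonuses.** There are two ways to cross a cell at no cost. One *bypasses* it via $d_i$, and the other takes all $2K$ turns. Choose the length of the path from $d_i$ so that these two routes are equally long. All free cycles in a ring, called *laps*, then have the same length $L$. Put bonus $LMw_i^a$ on the edge from $p_{i,2K-1}$ to $u_{i+1}$. The level of a lap is $M$ times the total weight of the cells it does not bypass.

**Seed.** Give $u_{n+1}$ in ring 0 a second edge, to a *seed* junction whose only edge is a free loop of bonus $M$.

*Block $a$* consists of ring $a$ and its circuit, together with the seed if $a=0$. Links are the only edges between blocks, and each costs at least $\ell_1$. The free cycles are exactly the laps and the seed loop. Every node can reach the seed, whichever gates are open. Under (2), raw rewards lie in $[1-M,1]$. The network has $O(\tau Kn)$ nodes, plus one per OR.

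The path from $x_k$ to $x_{k+1}$ is as long as that from $z_k$ to $z_{k+1}$. For $k<K$ we therefore have the exact identity
$$\eta(z_k)=\begin{cases}\gamma^{\tau+1}\max\{0,\eta(z_{k+1})\}&\text{if }z_{k+1}\text{ is open},\\0&\text{otherwise.}\end{cases} \tag{3}$$

### 4.3. Model Iteration Runs the Program

Write a round as $t=qK+r$ with $0\le r<K$, and call $q$ its *epoch*. In epoch $q$, ring $q$ *leads*, ring $q-1$ *retires*, and ring $q+1$ *loads*. The leading ring holds the current word. The retiring ring is losing its barrier stops. The loading ring receives the next word while a closed barrier prevents its bonuses from being collected repeatedly.

**Lemma 4.** *Suppose the program climbs to $E$, (2) holds, and $\rho(\tau)\le1/(2M)$. In every round $qK+r$ with $q\le E$:*

*(a) In the leading ring, $y_{i,k}$ is closed if $b_i^q=0$ and $k\le2K-1-r$. All gates of cell $i$ are open if $b_i^q=1$. All barrier gates are open if $q\ge1$.*

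*(b) In the retiring ring, $y_{i,k}$ is closed if $b_i^{q-1}=0$ and $k\le K-1-r$.*

*(c) In the loading ring, $z_k$ is open exactly when $k>K-r$.*

*Moreover, with $\Lambda=M\omega_q$:*

*(d) $\Phi\le\Lambda$ everywhere, and $\Phi\le\Lambda-\ell_1$ outside the leading block. In the leading block, $\Phi(u_1)=\Phi(d_i)=\Lambda$. A wire of that block has coarse value $\Lambda$ if it is true on input $b^q$, and $\Lambda-2$ otherwise.*

*Proof.* In round 0 all gates are closed, so (a)–(c) hold. Take any set of open gates satisfying (a)–(c). We derive (d), determine the relevant endorsements, and then pass to the next round.

**Step 1: coarse values.** The loading ring has no available lap, because $z_1$ is closed. In the other two rings, every available lap bypasses the cells whose bit is 0.

If $q\ge1$, the best leading lap has level $\Lambda$. Retiring laps and the seed have level at most $M\omega_{q-1}\le\Lambda-M$. If $q=0$, the seed lies in the leading block and has level $\Lambda=M$, while all available laps have level 0. In both cases the highest level is $\Lambda$, and
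$$\text{every free cycle outside the leading block has level at most }\Lambda-M. \tag{4}$$
Entering the leading block costs at least $\ell_1$. This gives the two upper bounds in (d).

In the leading ring, $u_1$ and each $d_i$ reach a cycle of level $\Lambda$ at no cost. So does $y_{i,1}$ if $b_i^q=1$. If $b_i^q=0$, then $y_{i,1}$ is closed and has coarse value $\Lambda-2$. The constants have the required values, and an OR junction takes the maximum of its arguments. This proves (d).

**Step 2: zero cells open slowly.** Consider the leading or retiring ring, and suppose $y_{i,k+1}$ is closed. We have $\Phi(d_i)\ge\Lambda-\ell_{n+1}\ge\Lambda-M+1$. For the leading ring this follows from (d). For the retiring ring it follows from the route through $x_K$.

The through edge of $y_{i,k}$ has coarse value $\Phi(d_i)-2k$. After the turn edge there are two choices. Going to $y_{i,k+1}$ gives $\Phi(d_i)-2k-2$. The link enters a non-leading block, so it gives at most $\Lambda-2\ell_1-2k=\Lambda-M-2k$. The coarse advantage is at most $-1$, and $y_{i,k}$ is not endorsed.

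**Step 3: no retiring barrier gate is endorsed.** First suppose that all these gates are open. Assume for contradiction that $\eta(z_K)>0$. By (3), every barrier gate then has positive advantage. Deleting their through edges therefore leaves $W$ unchanged.

After this deletion $z_K$ still lies on a lap, but cannot reach $x_K$. A path from $z_K$ either stays in its block or takes a cell link into the loading block. By (4) and (d), the coarse value of $z_K$ is now at most $\Lambda-M$. Before the deletion it was at least $\Lambda-\ell_{n+1}\ge\Lambda-M+1$. Lemma 3 puts both numbers within $0.1$ of $W(z_K)$, a contradiction. Hence $\eta(z_K)\le0$, and by (3) no barrier gate has positive advantage.

If some of these gates are closed, open them. Conditions (a)–(c) still hold, so the preceding argument applies. None of the barrier's turn edges is better than its through edge. Closing the gates again therefore changes neither $W$ nor $\eta$.

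**Step 4: the loading ring receives the next word.** Since $z_1$ is closed, a path from $u_{i+1}$ to a free cycle either takes a link of cost at least $\ell_{i+1}$ or ends at a seed in the loading block. Hence $\Phi(u_{i+1})\le\Lambda-\ell_{i+1}$.

The wires $A_i^\pm$ lie in the leading block and have coarse value $\Lambda$ or $\Lambda-2$. The through edge of $y_{i,k}$ thus has coarse value
$$\psi_k=\Phi(A_i^-)-\ell_i-2k\ \ge\ \Lambda-\ell_i-4K\ =\ \Lambda-\ell_{i+1}+1.$$

If $b_i^{q+1}=1$, then $\Phi(A_i^+)=\Phi(A_i^-)+2$. The link from $p_{i,k}$ gives $\psi_k+1$, so every gate of the cell is endorsed.

If $b_i^{q+1}=0$, then $\Phi(A_i^+)\le\Phi(A_i^-)$. A path beginning with the turn edge of $y_{i,k}$ leaves the chain of turns in one of three ways. It takes the link from some $p_{i,k'}$ with $k'\ge k$, takes the through edge of a later gate, or reaches $u_{i+1}$. Each gives at most $\psi_k-1$, so no gate of the cell is endorsed.

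**Step 5: the loading barrier opens one gate per round.** If $k<K-r$, then $z_{k+1}$ is closed, and (3) shows that $z_k$ is not endorsed. If $k\ge K-r$, the turn edge of $z_k$ leads to the root at no cost. Its coarse value is at least $\Lambda-2-\ell_1$. The through edge has coarse value $\Lambda-\ell_{n+1}$, which is smaller by at least 1. So $z_k$ is endorsed.

**Step 6: the next round.** Within an epoch, Steps 2 and 5 preserve (b), (c), and the closed gates in (a). The open gates in (a) were endorsed in the last round of the preceding epoch, so they stay open for all $K$ rounds.

At the end of an epoch the roles rotate.

- The old leading ring satisfies (b), by Step 2.
- The old retiring barrier has gone $K$ rounds without endorsement, by Step 3. It is closed, as (c) requires.
- In the old loading ring, the zero cells have gone $K$ rounds without endorsement and are closed. All other cells and the whole barrier were endorsed in the last round, by Steps 4 and 5. This gives (a). □

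### 4.4. Slow Convergence of Model Iteration

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. For all integers $h\ge2$ and $K,\tau\ge1$, there is a deterministic two-option instance with*
$$N\le c_0\tau Kh,\qquad H\le c_0N^42^h,$$
*whose numbers have $O(h+\log N)$ bits. It has a state $s_0$ such that, for every regularizer with $\rho(\tau)\le1/(c_0Kh)$, Algorithm 1 with memory $K$ satisfies*
$$V_t(s_0)\le V_T(s_0)-2^h\qquad\text{for all }t<K2^h,\quad\text{where }T=3K(2^h-1).$$

*Proof.* We give a program that counts. A word is $(c,c',c'',c^\circ)$, where the first three parts have $h$ bits and the last has one. Bit $c_1$ is least significant. Define the wires $P_1=0$ and $P_{i+1}=P_i\vee c'_i$, and let
$$\begin{aligned}
F_0&=(c,\ \neg c,\ 0,\ 1),\\
F_1&=\big(c,\ (\neg P_{i+1})_i,\ (P_i\wedge\neg c_i)_i,\ 1\big),\\
F_2&=\big((\neg(c'_i\vee c''_i))_i,\ 0,\ 0,\ 1\big).
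\end{aligned}$$
These maps have the form required by Definition 2 and use $O(h)$ ORs. After all three are applied, bit $i$ is 0 in exactly two cases: the old bits $1,\dots,i$ were all 1, or the old bit $i$ and some lower bit were both 0. This is addition of one.

In $w^a$, give $c_i$ weight $3\cdot2^{i-1}$, give $c^\circ$ weight $a+1$, and give the other bits weight 0. Then $\omega_q=q+1$ for $0\le q<3\cdot2^h$.

The network has $N=O(\tau Kh)$ nodes. Also $M=O(Kh)$, $M=O(N)$ and $L\le N$. Take $B=3\cdot2^{h-1}LM$ and equality in (2). This gives the bounds on $H$ and on the bit lengths. For large enough $c_0$, the hypothesis on $\rho$ implies $\rho(\tau)\le1/(2M)$.

Let $s_0$ be the root of ring 0. By Lemma 4(d), its coarse value is at most $M2^h$ in rounds $t<K2^h$. In round $T$ it is $M(3\cdot2^h-2)$. Lemmas 2 and 3 give $V_T(s_0)-V_t(s_0)\ge2^{h+1}-3\ge2^h$. □

For $K=\tau=1$, the loss stays above an $\Omega(N^{-4})$ fraction of the value range $H$ for $2^{\Omega(N)}$ rounds. The number of these rounds is also $\Omega(H/\log^4H)$. By Lemma 1, the unregularized rule brings the loss down to 1 within $\lceil H\ln H\rceil$ rounds. That guarantee is therefore tight up to logarithmic factors, already with $O(\log H)$ states.

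**Corollary 1.** *Fix $\lambda\in(0,1)$. TRIOVI with the geometric regularizer $\rho(\sigma)=\lambda^\sigma/(1-\gamma)$ needs $2^{\Omega(\sqrt N)}$ rounds on a family of deterministic two-option instances. The implied constant depends on $\lambda$.*

*Proof.* Take $K=1$ and $\tau=c_\lambda h$ in Theorem 1. For a sufficiently large integer $c_\lambda$,
$$\rho(\tau)\le\lambda^{\tau}c_0(c_0\tau h)^42^h\le1/(c_0h).$$
The instance has $N=O(h^2)$ states. □

## 5. Convergence with Memory $K$

We now show that the exponent $N/K$ is correct. Throughout this section $\rho=0$, and $E_t=\{(s,j):\Delta_t(s,j)>0\}$ is the set endorsed in round $t$. The first step is that $K$ rounds do at least as well as any addition of fewer than $K$ stops.

**Lemma 5.** *If $Y$ is a set of fewer than $K$ pairs, then $U_{t+K}\ge U_{E_t\cup Y}$.*

*Proof.* In each round $t'=t+1,\dots,t+K$ we have $E_t\subseteq X_{t'}$. A pair endorsed in one of these rounds is a stop in all the later ones. Since $|Y|<K$, some such round endorses no pair of $Y\setminus X_{t'}$. By (1), $\mathcal T_{E_t\cup Y}U_{t'}\le U_{t'}$. Hence $U_{E_t\cup Y}\le U_{t'}\le U_{t+K}$. □

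**Theorem 2.** *On every deterministic instance, Algorithm 1 with $\rho=0$ and memory $K$ reaches $U^*$ within $\operatorname{poly}(|I|)\cdot2^{8mN/K}$ rounds.*

*Proof.* Put $\nu=mN$, and let $t^*$ be the first round with $U_{t^*}=U^*$. By Lemma 1, the vectors $U_0,\dots,U_{t^*}$ are distinct, so $t^*\le2^\nu$. This settles $K=1$, and Lemma 1(ii) settles $K\ge\nu$. Assume $2\le K<\nu$.

Form a graph on the $\nu$ pairs. For each option $k$, the node $(s,j)$ has an edge of reward $r(s,k)$ to $(s',k)$, where $s'$ is the successor of $s$ under $k$. This edge is available under $X$ if $k=j$ or $\beta_X(s,j)=1$. Then $U_X$ is the optimal value over available edges.

Each entry of $U_X$ is the return of a simple path followed by a simple cycle, so it is a rational of polynomial bit length. Distinct such entries differ by at least some $\delta=2^{-\operatorname{poly}(|I|)}$. If $\gamma<1-1/\nu$, Lemma 1 gives $t^*\le1+\nu\ln(H/\delta)$. We may therefore assume $\gamma\ge1-1/\nu$, so that $\gamma^\nu\ge1/4$.

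Let $\pi_t$ be an optimal stationary choice of edges in round $t$ that continues the running option whenever this is optimal. All its edges are available under $E_t$.

**Step 1: a long run produces many cycles through one node.** Let $\nu\le t\le t^*$. We claim that some node $v$ on a cycle of $\pi_t$ has $U_t(v)>U_{t-\nu}(v)$. From any node, $\pi_t$ is on a cycle after $\nu-1$ steps. If the claim failed, we would have
$$U_t\le\mathcal T_*^{\nu-1}U_{t-\nu}\le U_{t-1},$$
contradicting strict progress.

Apply the claim to $t=\nu,2\nu,\dots$ and take the most frequent node $v$. We obtain simple cycles $C_1,\dots,C_J$ through $v$, where
$$J\ge\lfloor t^*/\nu\rfloor/\nu. \tag{5}$$
Cycle $C_i$ belongs to $\pi_{t_i}$, and $t_{i+1}\ge t_i+K$. The returns $a_i=U_{t_i}(v)$ of circling $C_i$ from $v$ are strictly increasing.

**Step 2: short detours give geometric progress.** Let $i<k$. Cut $C_k$ at the nodes it shares with $C_i$, and call the pieces *detours*. We claim that if each detour has fewer than $K$ edges, then
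$$a_{i+1}\ge a_i+\frac{a_k-a_i}{4\nu}. \tag{6}$$

Write $U=U_{t_i}$. A detour from $x$ to $x'$ with $d$ edges and discounted reward $R$ has *surplus* $R+\gamma^dU(x')-U(x)$. Edges of $C_i$ have surplus zero. Consider a walk from $v$ made of detours and edges of $C_i$. By telescoping, its return is $a_i$ plus the surpluses of its pieces, each discounted to its starting time. If $g$ is the largest surplus, circling $C_k$ gives
$$0<a_k-a_i\le g/(1-\gamma).$$

Now follow $C_i$ from $v$, but take the best detour whenever its start is reached. The detour's interior avoids $C_i$. It is therefore first taken within $\nu$ steps and then recurs with period at most $\nu$. This walk has return at least
$$a_i+\frac{\gamma^\nu g}{1-\gamma^\nu}\ \ge\ a_i+\frac{g}{4\nu(1-\gamma)}.$$
It is available under $E_{t_i}\cup Y$, where $Y$ consists of the tails of the detour's edges. Lemma 5 and $t_{i+1}\ge t_i+K$ give (6).

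**Step 3: grouping the cycles.** Let $\kappa=\lfloor K/2\rfloor$. Starting from $v$, divide each cycle into segments of $\kappa$ consecutive nodes and a remainder of fewer than $\kappa$ nodes. Given a set $D$ of nodes, call a cycle *covered* if $D$ meets each of its full segments.

Consider covered cycles that all have the same intersection with $D$. Any two share $v$ and a node in every full segment of each. All their detours therefore have at most $2\kappa-1<K$ edges.

Apply (6) with $C_k$ the last cycle in this group. The distance to $a_k$ shrinks by a factor of at most $1-1/(4\nu)$ from each member to the next. It starts at most $H$ and stays at least $\delta$ before the last member. The group thus has at most
$$J_0=2+4\nu\ln(H/\delta)$$
members. There are at most $2^{|D|}$ groups, so $D$ covers at most $J_02^{|D|}$ cycles.

**Step 4: a random set.** Put each node in $D$ independently with probability $1/\kappa$. A full segment is met with probability at least $1-1/e>1/2$. A cycle has at most $\nu/\kappa$ full segments, and they are disjoint. It is therefore covered with probability at least $2^{-\nu/\kappa}$. Taking expectations in Step 3,
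$$J\,2^{-\nu/\kappa}\le J_0\,\mathbb E\,2^{|D|}=J_0(1+1/\kappa)^\nu\le J_0e^{\nu/\kappa}.$$
Since $\kappa\ge K/3$, we get $J\le J_0(2e)^{3\nu/K}\le J_02^{8\nu/K}$. Together with (5), this proves the theorem. □

**Corollary 2.** *Let the memory be a function $K(N)$, and let $\rho=0$. The number of rounds is polynomial in $|I|$ over all deterministic two-option instances if and only if $K(N)=\Omega(N/\log N)$.*

*Proof.* Sufficiency follows from Theorem 2. If the condition fails, then $h=\lfloor N/(c_0K(N))\rfloor$ satisfies $h/\log N\to\infty$ along a sequence of values of $N$. Take the instance of Theorem 1 with $\tau=1$ and pad it to $N$ states with isolated absorbing states. Its bit length is polynomial in $N$, and it needs at least $2^h$ rounds. □

## 6. The Complexity of the Local Optimum

For a constant regularizer, some fixed point of TRIOVI is easy to find: compute $U^*$ and take the pairs of positive gain as stops. The fixed point that TRIOVI actually reaches is much harder to find.

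**Theorem 3.** *For $K=1$ and deterministic two-option instances, the following problems are PSPACE-complete.*

*(a) With $\rho=0$, given a pair and a round $t$ in binary, decide whether the pair belongs to $X_t$.*

*(b) Given a rational constant regularizer $\rho>0$, a state $s$ and a rational threshold, decide whether $\lim_tV_t(s)$ is at least the threshold.*

*Proof.* **Membership.** Each round solves a linear program, and only $X_t$ and a round counter need to be stored. The vectors $U_t$ are nondecreasing and take at most $2^{mN}$ values. Once $U_{t+1}=U_t$, the update rule gives $X_{t+2}=X_{t+1}$. Both problems are therefore in PSPACE.

**Hardness of (a).** Take a deterministic polynomial-space Turing machine that always halts, together with an input. Encode configurations so that each next bit has a polynomial-size formula in disjunctive normal form. Let halting configurations persist. Include two flags, acc and rej, which start at 0. The appropriate flag turns on after the machine halts and stays on. By complementing other bits, make the initial encoding zero.

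One machine step fits Definition 2. Let $F_0$ write all literals. Let $F_1$ write all terms, each as the negated OR of the opposite literals. Let $F_2$ write the disjunctions. Pad the words to a common length.

Give these bits weight zero and run them beside the counter of Theorem 1, with $\tau=1$. Choose $h$, polynomial in the input length, so that a flag is on after $2^h-1$ machine steps. The instance has polynomial size. By Lemma 4(a), the first gate of ring 0's acc cell is open in round $3(2^h-1)$ exactly when the machine accepts.

**Hardness of (b).** Set $\rho=1/(2M)$. Let the integer $Z$ exceed the level of every lap and of the seed by at least $M$. Add a junction $v$ with a path of cost 1 to each root. Add two gates $g_{\rm rej},g_{\rm acc}$ and two junctions $v_{\rm rej},v_{\rm acc}$, connected at no cost as follows:

- The through edge of $g_{\rm rej}$ goes to $v$. The through edge of $g_{\rm acc}$ goes to $g_{\rm rej}$.
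- For each flag $\chi$, the turn edge of $g_\chi$ goes to $v_\chi$.
- The junction $v_\chi$ has an edge back to $g_\chi$ and an edge to the flag's input wire $y_{\chi,1}$ in ring 0.

Choose bonuses on the two turn edges so that the new free cycle through $g_{\rm rej}$ has level $Z$ and the one through $g_{\rm acc}$ has level $2Z$. Decrease $\varepsilon$ to maintain (2). No old node has an edge to a new one, so Lemma 4 still applies to the old network.

While both new gates are closed and the program runs, their through edges have coarse value $\Lambda-1$. By Lemma 4(d), the coarse advantage of $g_\chi$ is 1 if ring 0 leads and flag $\chi$ is on, and 0 otherwise. A closed gate is endorsed exactly when $\eta>1/2$. By Lemma 3, the gate of the correct flag therefore opens while the other is still closed.

If the machine accepts, $W(v_{\rm acc})$ reaches at least $2Z-0.1$. By Lemma 1, it never decreases.

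If the machine rejects, $W(v_{\rm rej})$ reaches at least $Z-0.1$ and never decreases. This forces $g_{\rm rej}$ to stay open, since otherwise $\Phi(v_{\rm rej})\le Z-M$. From then on, both edges of the closed gate $g_{\rm acc}$ have coarse value $Z$, whatever happens in the rings. It is never endorsed, so $W(v_{\rm acc})\le Z+0.1$ in all rounds.

The threshold $3Z/2$ at $v_{\rm acc}$, rescaled as in Lemma 2, separates the two cases. □

## 7. Discussion

Discarding a stop of zero gain never lowers the current value, yet it can raise the number of rounds from linear to exponential. For the unregularized rule on deterministic two-option instances, Theorems 1 and 2 determine the whole trade-off: memory $K$ gives $2^{\Theta(N/K)}$ rounds in the worst case, up to polynomial factors. For a constant regularizer, Lemma 1 supplies a remedy. Keep every stop until the values settle, and remove the stops of zero gain once at the end.

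The results have limits. They assume exact planning in each round, so they say nothing new about IOVI, the variant of Mankowitz et al. (2014) that performs a fixed number of sweeps per round. The hard instances have an exponentially long horizon, which Lemma 1 shows is unavoidable without regularization. The upper bounds use the fact that an interrupted option can be restarted on the spot, which may fail with restricted initiation sets.

Theorem 2 relies on the cycle structure of deterministic problems. We do not know whether stochastic transitions allow exponentially many rounds when $K$ is a small constant multiple of $N$. We also do not know whether its factor $\operatorname{poly}(|I|)$ can be replaced by a polynomial in $m$ and $N$ alone.

## References

Adler, I., Papadimitriou, C., and Rubinstein, A. On simplex pivoting rules and complexity theory. In *IPCO*, 2014.

Fearnley, J. Exponential lower bounds for policy iteration. In *ICALP*, 2010.

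Fearnley, J. and Savani, R. The complexity of the simplex method. In *STOC*, 2015.

Friedmann, O. An exponential lower bound for the parity game strategy improvement algorithm as we know it. In *LICS*, 2009.

Friedmann, O. An exponential lower bound for the latest deterministic strategy iteration algorithms. *Logical Methods in Computer Science*, 7(3), 2011.

Hollanders, R., Delvenne, J.-C., and Jungers, R. M. The complexity of policy iteration is exponential for discounted Markov decision processes. In *IEEE CDC*, 2012.

Mankowitz, D. J., Mann, T. A., and Mannor, S. Time-regularized interrupting options. In *ICML*, 2014.

Post, I. and Ye, Y. The simplex method is strongly polynomial for deterministic Markov decision processes. *Mathematics of Operations Research*, 40(4):859–868, 2015.

Sutton, R. S., Precup, D., and Singh, S. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 112:181–211, 1999.

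Ullman, J. D. and Yannakakis, M. High-probability parallel transitive-closure algorithms. *SIAM Journal on Computing*, 20(1):100–125, 1991.

Zhong, H. and Ye, Y. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.
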